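# RASS-GLM: a square-root law for approximate sufficient statistics in Bayesian GLM inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate sufficient statistics reduce a regression data set to a list of sums from which the posterior can be reconstructed. With $N$ observations and $d$ covariates, the polynomial statistics of Huggins, Adams and Broderick (PASS-GLM) require about $(\log N)^d$ sums before the error falls below the posterior spread. We show that $O((\log N)^{d/2})$ sums suffice for logistic and Poisson regression whenever the mean function is correctly specified. Our construction uses Poisson summation to write the exponential of the linear predictor as a ratio of two short series. We bound the MAP, Wasserstein and Kullback–Leibler errors in finite samples, and we retain the PASS-GLM guarantee on arbitrary data up to a factor of two. The exponent $d/2$ is optimal among additive summaries in every dimension. In odd dimension, no downward closed family of monomials attains it.

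## 1 Introduction

When data are held at many sites, or records are continually added and withdrawn, it is convenient to keep only sums of fixed functions of the observations. Such sums can be merged in any order and reused with a new prior. Generalized linear models (GLMs) usually have no small exact summary of this kind. We ask how small an approximate one can be.

**Summaries for Bayesian inference.** We want a summary that is (1) *additive*, with summands chosen before the data are seen; (2) *accurate at the scale of the posterior*, so that its total variation error is small; (3) *valid for every nondegenerate design*; and (4) *small*.

PASS-GLM [1] replaces the log-likelihood by a polynomial of degree $M$ and stores $\binom{d+M}{d}$ moments. On a bounded parameter space, its MAP and Wasserstein bounds decay exponentially in $M$. They do not decay in $N$, while the posterior contracts at rate $N^{-1/2}$. Meeting criterion 2 therefore costs $(\log N)^d$ statistics, up to powers of $\log\log N$. Later work adapts the approximation interval [2], reduces the covariate dimension [3], or refines the error bounds [4]. To our knowledge, none lowers this exponent.

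Other methods give up criterion 1. Optimized coresets [5, 6] choose their weights after seeing the data. Online Bernstein–von Mises methods [7] and one-round federated methods [8] expand the likelihood around running or local estimates. The online methods need only $O(d^2)$ memory after a warm start, but their state depends on the order of the data. The space lower bounds of [9] concern relative approximation of the logistic loss on arbitrary data.

The closest idea to ours is due to Jayakumar et al. [10]. They learn Ising models from moments by Taylor-expanding an unbiased exponential estimating equation. They use all moments up to a given order and obtain point estimates.

**Our contributions.** We introduce *ratio approximate sufficient statistics* (RASS-GLM). The bias of an approximate score must be smaller than $N^{-1/2}$ per observation, whereas its mean-zero error need only be a small constant. Controlling the bias alone is a problem of approximation by ratios, which is much cheaper than approximation by linear combinations.

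Write $\Lambda=\log N/\log\log N$. For fixed dimension and fixed total variation error, we prove the following.

| Summary | Responses | Size |
|---|---|---|
| PASS-GLM statistics, with any decoder | from the model | $\Omega(\Lambda^d)$ |
| Any downward closed set of monomials | from the model | $\Omega(\Lambda^{\lceil d/2\rceil})$ |
| **RASS-GLM** | from the model | $O(\Lambda^{d/2})$, times $\sqrt{\log\log N}$ if $d$ is odd |
| Any additive summary | from the model | $\Omega(\Lambda^{d/2})$ |
| Any additive summary | arbitrary | $\Omega(\Lambda^d)$ |

The gain uses an assumption on the responses that [1] does not make. The last row shows that some such assumption is necessary.

Several ingredients are borrowed. Exponential estimating equations appear in [11, 12], and asymmetric versions in [13]. Correcting a surrogate likelihood by a linear term follows [14]. The theta identity is Jacobi's, and truncating both a lattice sum and its dual recalls Ewald summation [15]. The features $\varphi_m$ below are lattice versions of those in [16]. Studying a summary through its integer kernel is standard in streaming theory [17].

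Section 2 fixes the setting, Section 3 gives the method, and Section 4 states the guarantees. The appendices contain all proofs.

## 2 Background

**Models.** Up to a constant, the log-likelihood is

$$\mathcal L(\theta)=\sum_{n=1}^N\{y_n\,x_n\cdot\theta-\psi(x_n\cdot\theta)\},\qquad \psi'(s)=\mu(s)=e^su(s),\qquad u(s)=\frac1{1+\iota e^s}.$$

Logistic regression has $\iota=1$ and $y_n\in\{0,1\}$. Poisson regression has $\iota=0$ and $y_n\in\mathbb N$. In both cases $u+\iota\mu=1$.

The parameter space $\Theta$ is the closed ball of radius $R$ about the origin in $\mathbb R^d$. Remark A.2 treats priors on all of $\mathbb R^d$. The prior $\pi_0$ has a concave, continuously differentiable log-density on $\Theta$, and $\Gamma=\max_\Theta\|\nabla\log\pi_0\|$. The posterior is denoted $\pi$.

All designs are *admissible*, meaning that for a fixed $c_0\ge20$,

$$\|x_n\|\le1,\qquad \sum_nx_nx_n^\top\succeq\frac{N}{c_0d}I.$$

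Hence $\mathcal L$ is $\lambda N$-strongly concave on $\Theta$, where $\lambda=\min_{|s|\le R}\mu'(s)/(c_0d)$. Constants $c,C$ may change between lines. They depend only on $d,R,c_0,\Gamma$ and on quantities declared fixed.

**Polynomial statistics.** PASS-GLM forms $\mathcal L_M$ by replacing $\psi$ with its degree-$M$ Chebyshev truncation $\psi_M$ on $[-R,R]$. Put

$$\eta=\sup_{|s|\le R}|\psi'(s)-\psi_M'(s)|.$$

For large $M$, the function $\mathcal L_M$ is $\lambda N/2$-strongly concave. The Wasserstein bound of [1, Appendix C] then reads

$$W_1(\pi,\pi_{\rm PASS})\le 2\eta/\lambda. \tag{1}$$

## 3 RASS-GLM

Write $s=x\cdot\theta$. The residual factors as

$$y-\mu(s)=u(s)\{y-(1-\iota y)e^s\}.$$

Suppose that functions $U,V$ of $(x,\theta)$ satisfy $V\approx e^sU$ to high precision. Then $H\{yU-(1-\iota y)V\}$ has nearly zero mean under the model, for every bounded $H(x,\theta)$. A crude choice $H\approx u/U$ also makes it close to the residual. We therefore use the approximate score

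$$G(\theta)=\sum_nx_nH(x_n,\theta)\{y_nU(x_n,\theta)-(1-\iota y_n)V(x_n,\theta)\}. \tag{2}$$

If $H,U,V$ are short sums of products of a function of $x$ and a function of $\theta$, then a few additive statistics determine $G$.

**Algorithm 1 (RASS-GLM).**

1. In one pass, accumulate the statistics that determine $\mathcal L_M$ and $G$.
2. Find $\hat\theta\in\Theta$ with $G(\hat\theta)\cdot(\theta-\hat\theta)\le0$ for all $\theta\in\Theta$.
3. Let $v$ be the projection of $G(\hat\theta)-\nabla\mathcal L_M(\hat\theta)$ onto the ball of radius $N\eta$ about the origin.
4. Return $\tilde\pi(\theta)\propto\pi_0(\theta)\exp\{\mathcal L_M(\theta)+v\cdot\theta\}$.

Step 2 asks for a fixed point of $\theta\mapsto\operatorname{proj}_\Theta(\theta+G(\theta))$, which exists by Brouwer's theorem. On the high-probability event used in our analysis, $-G$ is strongly monotone and Lipschitz. The solution is then unique, and projected iteration with a small step converges to it geometrically.

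**Choosing the ratio: the theta pair.** Poisson summation gives

$$\vartheta(z):=\sum_{m\in\mathbb Z}e^{-\pi m^2}\cos(\sqrt{2\pi}\,mz)=\sum_{m\in\mathbb Z}e^{-(z-\sqrt{2\pi}\,m)^2/2}. \tag{3}$$

The first series shows that $0.9<\vartheta<1.1$ on $\mathbb R$. Substituting $z=x_i+\theta_i$ in the second gives

$$e^{x_i\theta_i}\,\vartheta(x_i+\theta_i)=\sum_{m\in\mathbb Z}e^{-\pi m^2}\varphi_m(x_i)\varphi_m(\theta_i),\qquad \varphi_m(t)=e^{\sqrt{2\pi}\,mt-t^2/2}. \tag{4}$$

Thus $e^{x_i\theta_i}$ is a ratio of two separable series with Gaussian tails. Precision $1/N$ takes only $O(\sqrt{\log N})$ terms of each. Applying this to every coordinate already gives the exponent $d/2$.

We save a further power of $\log\log N$ by treating some coordinates in pairs. Choose an integer $0\le\ell\le d/2$ and put $s'=\sum_{i\le\ell}x_i\theta_i$ and $s''=\sum_{\ell<i\le2\ell}x_i\theta_i$. With $\exp_L$ the degree-$L$ Taylor polynomial of the exponential, define

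$$U=\exp_L(-s')\prod_{i>2\ell}\ \sum_{|m|\le Q}e^{-\pi m^2}\cos\big(\sqrt{2\pi}\,m(x_i+\theta_i)\big),$$

$$V=\exp_L(s'')\prod_{i>2\ell}\ \sum_{|m|\le Q}e^{-\pi m^2}\varphi_m(x_i)\varphi_m(\theta_i).$$

Obtain $H$ from the product $u(s)\,e^{s'}\prod_{i>2\ell}\vartheta(x_i+\theta_i)^{-1}$ by replacing each univariate factor with its degree-$K$ Chebyshev truncation on $[-R-1,R+1]$.

Each component of $xH$ has degree at most $2K+1$ in each coordinate of $x$. Hence $G$ requires at most

$$2(2K+2)^{d-\ell}(2K+L+2)^{\ell}(2Q+1)^{d-2\ell} \tag{5}$$

statistics. The *precision* of this pair is $\delta=e^{-3Q^2}+(eR/L)^L$. The first term is omitted if $2\ell=d$, and the second if $\ell=0$.

**Reusing polynomial statistics: the Padé pair.** If only moments are available, let

$$P(s)=\sum_{j=0}^L\frac{(2L-j)!\,L!}{(2L)!\,(L-j)!}\frac{s^j}{j!},\qquad U=P(-s),\qquad V=P(s).$$

Let $H(s)$ be the degree-$K$ Chebyshev truncation of $1/(P(-s)+\iota P(s))$ on $[-R,R]$. The precision of this pair is $\delta=(R/L)^{2L}$.

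Here $G$ uses moments of degree at most $K+L+1$. In logistic regression $H$ is even, so the summand in (2) equals $zH(z\cdot\theta)P(-z\cdot\theta)$ with $z=(2y-1)x$. These are exactly the moments that PASS-GLM stores.

## 4 Theoretical Results

We first bound the error of Algorithm 1, and then show that its size cannot be substantially reduced.

### 4.1 MAP and posterior approximation

We control three errors together:

$$\mathrm{Err}=\max\Big\{\|\theta_{\rm MAP}-\tilde\theta_{\rm MAP}\|,\ W_2(\pi,\tilde\pi),\ \sqrt{4\,\mathrm{KL}(\pi\|\tilde\pi)/(\lambda N)}\Big\}.$$

By Pinsker's inequality,

$$d_{\rm TV}(\pi,\tilde\pi)\le\sqrt{\lambda N/8}\ \mathrm{Err}. \tag{6}$$

**Theorem 4.1.** *There are constants $r>1$, $K_0$ and $C$ such that the following holds for either pair whenever $M\ge K\ge K_0$ and $L,Q\ge K_0$.*

*(i) For every data set, $\mathrm{Err}\le4\eta/\lambda\le Cr^{-M}$.*

*(ii) Suppose that the responses are uncorrelated with variances at most $\sigma^2$. Suppose also that, for some $\theta_*\in\Theta$,*

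$$\zeta:=\frac1N\sum_n|\mathbb Ey_n-\mu(x_n\cdot\theta_*)|\le1.$$

*Then*

$$\mathbb E\,\mathrm{Err}\le C(1+\sigma^2)\big\{r^{-K}(N^{-1/2}+\zeta)+\delta\big\}.$$

Part (i) recovers (1) within a factor of two. In part (ii), the polynomial approximation error is multiplied by the sum of the sampling error and the misspecification.

If the mean is correct, only $\delta$ survives as $N\to\infty$. With $\ell=0$, fixed $K=M$, and $k$ statistics, this remaining error is $\exp(-ck^{2/d})$. The corresponding PASS-GLM bound for logistic regression is $\exp(-ck^{1/d})$. With the Padé pair and fixed $K$, the degree-$M$ PASS-GLM statistics themselves give $M^{-(2-o(1))M}$ in place of $e^{-cM}$.

### 4.2 Optimal size

An *additive summary* is a sum

$$T=\sum_n\{t_0(x_n)+y_nt_1(x_n)\},$$

where $t_0,t_1$ are arbitrary fixed maps into an abelian group $\mathbb G$. The maps and the group may depend on $N$. For binary responses this covers every summand $t(x,y)$. For counts it covers summands that are affine in $y$.

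The *size* of $T$ is $\log|\mathbb G|/\log N$, its length in words of $\log_2N$ bits. We count precision because a single exact real number can encode a whole data set.

A *decoder* is any map from values of $T$ to distributions on $\Theta$. The *risk* of $T$ is

$$\inf_{\text{decoders }\hat\pi}\ \sup_{\text{designs},\ \theta_*\in\Theta}\ \mathbb E\,d_{\rm TV}(\pi,\hat\pi(T)),$$

where the responses are drawn independently from the model at $\theta_*$.

**Theorem 4.2.** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. For large $N$, the least size $k_*$ of an additive summary with risk at most $\varepsilon$ satisfies*

$$c\,\Lambda^{d/2}\le k_*\le C\,\Lambda^{d/2}\cdot\begin{cases}1,&d\text{ even},\\ \sqrt{\log\log N},&d\text{ odd}.\end{cases}$$

*The theta pair attains the upper bound.*

The next result shows what is lost by using monomials, or by dropping the assumption on the responses. A finite nonempty set $A\subset\mathbb N^d$ is *downward closed* if $\beta\le\alpha\in A$ implies $\beta\in A$. Let $T_A$ consist of the exact sums $\sum_nx_n^\alpha$ and $\sum_ny_nx_n^\alpha$ for $\alpha\in A$.

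**Theorem 4.3.** *Fix $d\ge1$, $\varepsilon\in(0,1)$ and $\tau\in(0,1/4)$, and let $N\to\infty$.*

*(i) If $A$ is downward closed and $T_A$ has risk at most $\varepsilon$, then $|A|\ge c\Lambda^{\lceil d/2\rceil}$.*

*(ii) Let $A=\{\alpha:|\alpha|\le M\}$. The risk of $T_A$ tends to $0$ if $M\ge(\frac14+\tau)\Lambda$, and to $1$ if $M\le(\frac14-\tau)\Lambda$.*

*(iii) An additive summary that permits total variation error at most $1/3$ for every admissible design and every response vector has size at least $c\Lambda^d$.*

For example, with one covariate the theta pair uses $O(\sqrt{\log N})$ statistics. Any method based on the first $M$ moments needs $M=\Omega(\log N/\log\log N)$.

## 5 Discussion

Under a correct model, the optimal additive summary has size $(\log N)^{d/2+o(1)}$ in every dimension. This is the square root of what polynomial likelihood approximation requires.

Several questions remain open. In odd dimension our bounds differ by a factor $\sqrt{\log\log N}$. The lower bounds do not cover randomized summaries, or Poisson summaries that are nonlinear in the count. The constants in (5) are exponential in $d$, so the theta pair is suited to few covariates and very large $N$. We have not evaluated either pair empirically.

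## Appendix A. A General Approximation Theorem

We use two standard facts. First, suppose that $\nu$ has a $\varrho$-strongly concave log-density on a convex set. The logarithmic Sobolev and transport inequalities [18] state that

$$\mathrm{KL}(\pi\|\nu)\le\frac1{2\varrho}\int\|\nabla\log(\pi/\nu)\|^2d\pi,\qquad W_2^2(\pi,\nu)\le\frac2\varrho\mathrm{KL}(\pi\|\nu). \tag{7}$$

Second, suppose that $-F$ is $\varrho$-strongly monotone on $\Theta$ and that $F(\bar\theta)\cdot(\theta-\bar\theta)\le0$ for all $\theta\in\Theta$. Combining these two inequalities gives

$$\varrho\|\bar\theta-\theta\|^2\le F(\theta)\cdot(\bar\theta-\theta)\qquad(\theta\in\Theta). \tag{8}$$

**Lemma A.1.** *For every $\theta_*\in\Theta$, both $\|\theta_{\rm MAP}-\theta_*\|$ and $(\int\|\theta-\theta_*\|^2d\pi)^{1/2}$ are at most*

$$\sqrt{\frac d{\lambda N}}+\frac{\|\nabla\mathcal L(\theta_*)\|+\Gamma}{\lambda N}.$$

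*Moreover, $\int\|\theta-\theta_{\rm MAP}\|^2d\pi\le d/(\lambda N)$.*

*Proof.* The field $(\theta-\theta_*)\pi(\theta)$ has nonnegative outward flux through the boundary of $\Theta$. The divergence theorem gives $d+\int\nabla\log\pi(\theta)\cdot(\theta-\theta_*)\,d\pi\ge0$. By strong concavity,

$$\lambda N\int\|\theta-\theta_*\|^2d\pi\le d+\int\nabla\log\pi(\theta_*)\cdot(\theta-\theta_*)\,d\pi.$$

Apply Cauchy–Schwarz and solve the resulting quadratic inequality. If $\theta_*=\theta_{\rm MAP}$, the last integrand is nonpositive, which gives the final claim. The bound on $\|\theta_{\rm MAP}-\theta_*\|$ follows from (8). ∎

**Remark A.2 (Unbounded parameter space).** Suppose that $\log\pi_0$ is concave and continuously differentiable on $\mathbb R^d$, and that the model holds with $\|\theta_*\|\le R-1$. Put $t=\|\theta-\theta_*\|$ and $g=\|\nabla\log\pi(\theta_*)\|$. The same argument, on any ball containing $\Theta$, gives

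$$\int t\,(\lambda N\min\{t,1\}-g)\,d\pi\le d.$$

If $g\le\lambda N/2$, the integrand is at least $\lambda N/2$ for $t>1$ and at least $-g^2/(4\lambda N)$ otherwise. Since $\mathbb Eg^2=O(N)$, the expected posterior mass outside $\Theta$ is $O(1/N)$. Our expected total variation upper bounds therefore hold for the untruncated posterior, with an additional $O(1/N)$.

**Theorem A.3.** *Run Algorithm 1 with any smooth $\mathcal L_M$ and continuous $G$. Put $D=\nabla\mathcal L-\nabla\mathcal L_M$ and $E=G-\nabla\mathcal L$. Let $\epsilon\le\lambda/2$, and assume that on $\Theta$:*

*(A) $\|D\|\le N\eta$;*

*(B) $D$ is $N\epsilon$-Lipschitz.*

*Then $\mathrm{Err}\le4\eta/\lambda$. Assume in addition:*

*(C) $E$ is $N\epsilon$-Lipschitz.*

*Then for every $\theta_*\in\Theta$,*

$$\mathrm{Err}\le\frac2{\lambda N}\Big\{3\|E(\theta_*)\|+\frac\epsilon\lambda\big(5\|\nabla\mathcal L(\theta_*)\|+\Gamma\big)+\epsilon\sqrt{dN/\lambda}\Big\}.$$

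*Proof.* By (B), $\log\tilde\pi$ is $\lambda N/2$-strongly concave. Also $\nabla\log(\tilde\pi/\pi)=v-D$. Apply (7) with $\nu=\tilde\pi$. Apply (8) with $F=\nabla\log\tilde\pi$ and $\theta=\theta_{\rm MAP}$, using the optimality of $\theta_{\rm MAP}$ for $\pi$. Together these give

$$\mathrm{Err}\le\frac2{\lambda N}\max\big\{\|v-D\|_{L^2(\pi)},\ \|v-D(\theta_{\rm MAP})\|\big\}. \tag{9}$$

Since $\|v-D\|\le2N\eta$, the first claim follows.

Under (C), $-G$ is $\lambda N/2$-strongly monotone, so (8) yields

$$\|\hat\theta-\theta_*\|\le\frac2{\lambda N}\big(\|\nabla\mathcal L(\theta_*)\|+\|E(\theta_*)\|\big).$$

The vector $v$ is the projection of $D(\hat\theta)+E(\hat\theta)$ onto a ball containing $D(\hat\theta)$. Hence $\|v-D(\hat\theta)\|\le\|E(\hat\theta)\|$. By (B) and (C),

$$\begin{aligned}\|v-D(\theta)\|&\le\|E(\theta_*)\|+2N\epsilon\|\hat\theta-\theta_*\|+N\epsilon\|\theta-\theta_*\|\\&\le3\|E(\theta_*)\|+\frac{4\epsilon}\lambda\|\nabla\mathcal L(\theta_*)\|+N\epsilon\|\theta-\theta_*\|.\end{aligned}$$

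Substitute this in (9) and apply Lemma A.1. ∎

## Appendix B. Ratio Approximation Results

Suppose that a function is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\rho>1$ for a given interval. Then its $k$th Chebyshev coefficient has modulus at most $2B\rho^{-k}$ [19, Theorem 8.1]. By Markov's inequality for polynomials, the degree-$K$ truncation and its first two derivatives have uniform error $O(Br^{-K})$, for each fixed $r\in(1,\rho)$.

This applies with a common $r>1$ to $\psi$, $u$, $\exp$ and $1/\vartheta$, each of which is analytic near the real line.

For functions of $(x,\theta)$ we use the submultiplicative norm

$$\|F\|_*=\sup_{\|x\|\le1,\ \theta\in\Theta}\big(|F|+\|\nabla_\theta F\|\big).$$

**Lemma B.1.** *For either pair, put $w=H(U+\iota V)$ and $p=HV$. If $K,L,Q$ are sufficiently large, then*

$$\|w-1\|_*+\|p-\mu(s)\|_*\le C(r^{-K}+\delta),\qquad|w\mu(s)-p|\le C\delta.$$

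*Proof.* For each pair we find a function $U_0$ with $\|U_0\|_*,\|1/U_0\|_*\le C$ and

$$\|U-U_0\|_*+\|V-e^sU_0\|_*\le C\delta,\qquad\|H-u/U_0\|_*\le Cr^{-K}. \tag{10}$$

This suffices. Substituting $u/U_0$, $U_0$ and $e^sU_0$ for $H$, $U$ and $V$ turns $w$ into $1$ and $p$ into $\mu$, which gives the first bound. The second follows from the identity $w\mu-p=Hu(e^sU-V)$.

*Theta pair.* Take $U_0=e^{-s'}\prod_{i>2\ell}\vartheta(x_i+\theta_i)$. By (3) and (4), $U_0$ and $e^sU_0$ are the untruncated versions of $U$ and $V$. The $m$th term of either series has norm at most

$$C(1+|m|)\exp\{-\pi m^2+\sqrt{2\pi}(1+R)|m|\}.$$

The tails beyond $Q$ therefore have norm at most $Ce^{-3Q^2}$. The Taylor remainders have norm at most $CR^L/L!\le C(eR/L)^L$. The Chebyshev estimate applies to each factor of $H$. Submultiplicativity now gives (10).

*Padé pair.* The classical remainder formula [20] is

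$$\mathcal R(s):=e^sP(-s)-P(s)=\frac{(-1)^Ls^{2L+1}}{(2L)!}\int_0^1t^L(1-t)^Le^{st}\,dt.$$

On $[-R,R]$ it gives $|\mathcal R|+|\mathcal R'|\le CL(eR/4L)^{2L}\le C\delta$. Take $U_0=u(s)(P(-s)+\iota P(s))$. Then $U-U_0=\iota u\mathcal R$ and $V-e^sU_0=-u\mathcal R$.

The coefficient of $s^j/j!$ in $P$ lies in $[0,2^{-j}]$ and tends to $2^{-j}$ as $L\to\infty$. Thus $P(s)\to e^{s/2}$ locally uniformly in $\mathbb C$. The function $e^{-s/2}+\iota e^{s/2}$ has no real zero. Hence $1/(P(-s)+\iota P(s))$ is analytic and uniformly bounded on a fixed Bernstein ellipse for all large $L$. After decreasing $r$ if necessary, (10) follows. ∎

*Proof of Theorem 4.1.* We have $D(\theta)=\sum_nx_n(\psi_M'-\psi')(x_n\cdot\theta)$. So (A) holds, $\eta\le Cr^{-M}$, and $D$ is $CNr^{-M}$-Lipschitz. Theorem A.3 gives (i).

For (ii), write $w_n,p_n,\mu_n$ for the values at $(x_n,\theta)$. Then

$$E(\theta)=\sum_nx_n\{(w_n-1)y_n-(p_n-\mu_n)\}=\sum_nx_n\{(w_n-1)(y_n-\mu_n)+(w_n\mu_n-p_n)\}.$$

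Let $\mathcal E$ be the event $\sum_ny_n\le(e^R+2)N$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le\sigma^2/N$. On $\mathcal E$, the first expression for $E$ and Lemma B.1 give (C), and (B) also holds, with $\epsilon=C(r^{-K}+\delta)$. Choose $K_0$ so that $\epsilon\le\lambda/4$.

Since the responses are uncorrelated,

$$\mathbb E\|\nabla\mathcal L(\theta_*)\|\le\sigma\sqrt N+N\zeta.$$

In the same way, the second expression for $E$ gives

$$\mathbb E\|E(\theta_*)\|\le\epsilon(\sigma\sqrt N+N\zeta)+CN\delta.$$

Apply Theorem A.3 on $\mathcal E$ and part (i) on $\mathcal E^c$, and take expectations. ∎

*Proof of the upper bound in Theorem 4.2.* Take $\ell=\lfloor d/2\rfloor$, $L=\lceil2\Lambda\rceil$ and $Q=\lceil\sqrt{\log N}\rceil$, so that $\delta=O(1/N)$. By Theorem 4.1 and (6), the expected total variation error is at most $Cr^{-K}+o(1)$. Fix $K=M$ large in terms of $\varepsilon$. The count (5) is then $O(\Lambda^\ell(\log N)^{d/2-\ell})$, which is the stated bound.

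It remains to bound the precision. For large $N$, every feature of $x$ is bounded by $N$. So are its coefficients in $G$ and $\mathcal L_M$, and their first two derivatives in $\theta$. Round each feature to a multiple of $N^{-5}$. On $\mathcal E$, this changes $D$, $E$ and their Lipschitz constants by $O(N^{-2})$. Theorem A.3 still applies with $\eta$ and $\epsilon$ doubled.

On $\mathcal E$, the rescaled sums are integers of modulus at most $N^8$, so they can be stored modulo $N^9$. Each statistic thus takes nine words. The event $\mathcal E^c$ adds $O(1/N)$ to the risk. ∎

*Proof of the upper bound in Theorem 4.3(ii).* Use the Padé pair with $L=\lceil(\frac14+\frac\tau2)\Lambda\rceil$ and $K=M-L-1\to\infty$. Then $\sqrt N\delta=N^{-\tau+o(1)}$. Theorem 4.1 and (6) finish the proof. ∎

## Appendix C. Lower Bounds and Proofs

Let $1\le g\le\log N$ be an integer and put $X=\{0,\dots,g\}^d$, so that $|X|=N^{o(1)}$. We place observations at the sites

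$$\xi_j=\tfrac12e_1+\frac j{4g\sqrt d}\qquad(j\in X)$$

and at the basis vectors $e_2,\dots,e_d$.

Suppose that site $\xi_j$ carries $n_j$ observations with response total $a_j$, and put $b_j=n_j-\iota a_j$. The contribution of these sites to $T$, and their number of observations, are both additive functions of $(a,b)\in\mathbb Z^X\times\mathbb Z^X$. A *move* is an integer vector on which both functions vanish.

Let $W$ be the real span of the moves whose entries have modulus at most $N^{1/8}$. Rounding coefficients in a basis of such moves shows that

$$\text{every vector of }W\text{ is within }|X|N^{1/8}\text{ of a move in the sup norm.} \tag{11}$$

Let $\mathcal A$ and $\mathcal B$ be the projections of $W^\perp$ onto the first and second factors. If $f\perp\mathcal A$ and $h\perp\mathcal B$, then $(f,h)\in W$.

**Lemma C.1.** *For large $N$, the codimension $k$ of $W$ is at most $8(\operatorname{size}(T)+1)$.*

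*Proof.* Choose $k$ coordinate vectors spanning a complement of $W$. They have at least $N^{k/8}$ combinations with integer coefficients in $[0,N^{1/8}]$. No two of these have both the same summary and the same number of observations, since their difference would lie in $W$. The number of observations takes at most $N$ values. Hence $N^{k/8}\le N|\mathbb G|$. ∎

The next lemma applies when a change of design can conceal a change in the responses at one site.

**Lemma C.2.** *Fix $\tau\in(0,1/4]$. Suppose there are $z\in X$, a parameter $\theta^0$ with $\|\theta^0\|\le R/2$, and $(f,h)\in W$ such that*

$$f_j=e^{\xi_j\cdot\theta^0}h_j-\mathbf 1\{j=z\}\quad(j\in X), \tag{12}$$

*and $\|h\|_\infty\le N^{1/2-\tau}$. Then the risk of $T$ is $1-o(1)$, uniformly over such summaries.*

*Proof.* Put $n_j=\lfloor N^{1-\tau/2}\rfloor$ for $j\ne z$. Divide the remaining observations as evenly as possible among $\xi_z,e_2,\dots,e_d$. The matrix with these columns has least singular value at least $1/4$. Since $c_0\ge20$, this design is admissible, and it stays so if its counts change by factors $1+o(1)$.

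Under $\theta^0$, the expected totals satisfy $\bar a_j=e^{\xi_j\cdot\theta^0}\bar b_j$.

Fix an integer $I$. Put $t=N^{-1/2+\tau/8}$ and $\theta^i=\theta^0+ite_1$ for $1\le i\le I$. For a given $i$, let

$$\Delta=\bar a_z\big(e^{\xi_z\cdot(\theta^i-\theta^0)}-1\big)=O(Nt).$$

Use (11) to round $-\Delta(f,h)$ to a move $(f',h')$. Its entries are $O(N^{1-7\tau/8})$. The counts $n_j'=n_j+h_j'+\iota f_j'$ therefore define an admissible design with $N$ observations, and $n_j'/n_j=1+O(N^{-3\tau/8})$.

Let $a_j'$ be the response totals for this new design under $\theta^i$. Then

$$\mathbb E(a_j+f_j')-\mathbb Ea_j'=u(\xi_j\cdot\theta^i)\big\{\bar a_j+f_j'-e^{\xi_j\cdot\theta^i}(\bar b_j+h_j')\big\}.$$

By (12), the expression in braces equals

$$\Delta\mathbf 1\{j=z\}-\big(e^{\xi_j\cdot\theta^i}-e^{\xi_j\cdot\theta^0}\big)(\bar b_j+h_j')+O(N^{1/7}).$$

At $j=z$, the term containing $\bar b_z$ cancels $\Delta$. At every site, the two means therefore differ by $O(tN^{1-\tau/2})=O(N^{1/2-3\tau/8})$. Both standard deviations are at least $cN^{1/2-\tau/4}$, and the ratio of the variances is $1+O(N^{-3\tau/8})$.

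A sum of independent Bernoulli variables with variance $\sigma^2$ is within $C/\sigma$ in total variation of the normal variable with the same mean and variance, rounded to the nearest integer [21, Theorem 7.1]. By a limit, the same holds for Poisson variables. Comparing the two normal laws gives

$$d_{\rm TV}\big(\operatorname{law}(a_j+f_j'),\operatorname{law}(a_j')\big)=O(N^{-\tau/8}).$$

The responses at $e_2,\dots,e_d$ have the same law under both parameters. Summing over the $N^{o(1)}$ sites, we can couple the experiments so that their totals differ by the move $(f',h')$ with probability $1-o(1)$. The two laws of $T$ are thus within $o(1)$ in total variation.

Let $B_i$ be the ball of radius $t/3$ about $\theta^i$. Lemma A.1 and $Nt^2\to\infty$ give $\mathbb E_i\pi(B_i)=1-o(1)$. The balls are disjoint, so for any decoder there is an $i$ with $\mathbb E_0\hat\pi(B_i)\le1/I$. Then $\mathbb E_i\hat\pi(B_i)\le1/I+o(1)$, and the risk is at least $1-1/I-o(1)$. Since $I$ is arbitrary, the lemma follows. ∎

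**Lemma C.3.** *Suppose that $W$ has codimension at most $k$, where $k\ge1$ and $2^{d+2}k^2<|X|$. Then (12) holds for some $z\in X$, some $\|\theta^0\|\le R/2$ and some $(f,h)\in W$ with $\|h\|_\infty\le Ck(Cg)^{dg}$.*

*Proof.* Put $m=2^{d+1}k$. Independently draw $z$ uniformly from $X$ and shifts $\nu_1,\dots,\nu_m$ uniformly from $\{-g,\dots,g\}^d$. Call $j\in X$ *good* if there are $\omega_{ji}\in[-1,1]$ such that

$$\chi(z)=\sum_i\omega_{ji}\,\chi(j+\nu_i)\qquad\text{for all }\chi\in\mathcal A. \tag{13}$$

Here and below, terms with $j+\nu_i\notin X$ are omitted.

*Many points are good.* Fix $j$. The number $B$ of points $j+\nu_i$ that lie in $X$ is binomial with success probability at least $2^{-d}$. Given $B$, these points and $z$ are independent and uniform on $X$.

Consider their $B+1$ evaluation functionals on $\mathcal A$. Choose among them a basis of their span with maximal volume. By Cramer's rule, every remaining functional is a combination of this basis with coefficients in $[-1,1]$. So at most $k$ of the functionals fail to be such a combination of the others. By exchangeability,

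$$\Pr(j\text{ is not good})\le\mathbb E\frac k{B+1}\le\frac{2^dk}m=\frac12.$$

Fix $z$ and shifts for which at least $|X|/2$ points are good.

*Constructing the vector.* Since $km<|X|/2$, there are numbers $\gamma_j$, indexed by the good points, with $\max_j|\gamma_j|=1$ and

$$\sum_j\gamma_j\omega_{ji}\,\chi(j+\nu_i)=0\qquad\text{for all }i\le m\text{ and }\chi\in\mathcal B. \tag{14}$$

For $\theta^0\in[0,R/(2\sqrt d)]^d$, put $q_l=e^{\theta^0_l/(4g\sqrt d)}$, so that $e^{\xi_j\cdot\theta^0}=e^{\theta^0_1/2}q^j$. Let $p(q)=\sum_j\gamma_jq^j$. When $p(q)\ne0$, define

$$h=\frac{e^{-\theta_1^0/2}}{p(q)}\sum_{j,i}\gamma_j\omega_{ji}\,q^{-\nu_i}\,\mathbf 1_{j+\nu_i},$$

where $\mathbf 1_j$ is the coordinate vector at $j$. By (14), $h\perp\mathcal B$. By (13), every $\chi\in\mathcal A$ satisfies

$$\sum_{j\in X}e^{\xi_j\cdot\theta^0}h_j\chi(j)=\frac1{p(q)}\sum_j\gamma_jq^j\chi(z)=\chi(z).$$

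The vector $f$ defined by (12) is therefore orthogonal to $\mathcal A$. Hence $(f,h)\in W$, and $\|h\|_\infty\le Ck/|p(q)|$.

*Choosing the parameter.* Put $\rho=R/(8d)$. Each $q_l$ can take all the values $1+i\rho/g^2$ for $0\le i\le g$. The absolute coefficients of the univariate Lagrange polynomials at these nodes sum to at most

$$\sum_{i=0}^g\frac{(2+\rho)^g(g^2/\rho)^g}{i!\,(g-i)!}\le(Cg)^g.$$

The polynomial $p$ has degree at most $g$ in each variable and has a coefficient of modulus one. Tensor interpolation therefore gives a node with $|p(q)|\ge(Cg)^{-dg}$. ∎

*Proof of the lower bound in Theorem 4.2.* Take $g=\lfloor\Lambda/(5d)\rfloor$, so that $(Cg)^{dg}\le N^{1/5+o(1)}$. Let $k=\max\{1,\operatorname{codim}W\}$. If $2^{d+2}k^2<|X|$, then Lemma C.3 and Lemma C.2 with $\tau=1/4$ give risk $1-o(1)$. Hence $k\ge c\Lambda^{d/2}$, and Lemma C.1 completes the proof. ∎

*Proof of Theorem 4.3(i) and the lower bound in (ii).* Take $g=\lfloor(\frac12-\tau)\Lambda/d\rfloor$ and $\mathbf g=(g,\dots,g)$. We show that the risk is $1-o(1)$ whenever $\mathbf g\notin A+A$.

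Identify $h\in\mathbb R^X$ with the polynomial $\sum_jh_jZ^j$. Let $\beta\in X\setminus A$. Every $\alpha\in A$ has $\alpha_l<\beta_l$ for some $l$, so the finite difference $(Z-1)^\beta$ annihilates the function $j\mapsto\xi_j^\alpha$. Its coefficients are at most $2^{dg}=N^{o(1)}$ in modulus. Placed in either factor, it is therefore one of the moves spanning $W$.

Now take any polynomial of coordinatewise degree at most $g$ that is divisible by such a $(Z-1)^\beta$. Its expansion about $Z=1$ involves only exponents outside $A$. So it too belongs to $W$ when placed in either factor.

Let all coordinates of $\theta^0$ equal $R/(2\sqrt d)$, and put $q=e^{R/(8dg)}$. Expand

$$1=\prod_{l=1}^d\Big(\frac{(Z_l-1)-(Z_l-q)}{q-1}\Big)^g=\sum_{\beta\in X}c_\beta(Z-1)^\beta(Z-q)^{\mathbf g-\beta}.$$

Let $h^0$ be the sum of the terms with $\beta\notin A$. Put $h=e^{-\theta_1^0/2}h^0$ and $f(Z)=h^0(qZ)-1$. Then $f$ is a sum of multiples of $(Z-1)^{\mathbf g-\beta}$ with $\beta\in A$, and each such $\mathbf g-\beta$ lies outside $A$. Thus $(f,h)\in W$, and (12) holds with $z=0$. Finally,

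$$\|h\|_\infty\le\Big(\frac{2(1+q)}{q-1}\Big)^{dg}\le(Cg)^{dg}\le N^{1/2-\tau/2}.$$

Lemma C.2 gives risk $1-o(1)$.

Risk at most $\varepsilon$ therefore forces $\mathbf g=\alpha+\beta$ with $\alpha,\beta\in A$. One of these has at least $\lceil d/2\rceil$ coordinates of size at least $g/2$. Downward closure gives $|A|\ge(g/2)^{\lceil d/2\rceil}$, which proves (i). In (ii), $M\le(\frac14-\tau)\Lambda$ implies $2M<dg$, so $\mathbf g\notin A+A$. ∎

*Proof of Theorem 4.3(iii).* Take $g=\lfloor c_1\Lambda\rfloor$ for a small constant $c_1$. By Lemma C.1, it suffices to rule out $\operatorname{codim}W<|X|$. In that case there is $h\perp\mathcal B$ with $\|h\|_\infty=|h_z|=1$ for some $z$. Put

$$F(\theta)=\sum_jh_j\,\xi_{j,1}\,\mu(\xi_j\cdot\theta).$$

We first find a parameter at which $F$ is not too small. Consider the odd polynomial

$$x_1\prod_{l=1}^d\ \prod_{t\ne\xi_{z,l}}\frac{x_l^2-t^2}{\xi_{z,l}^2-t^2},$$

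where $t$ ranges over the distinct $l$th coordinates of the sites $\xi_j$. It is at least $1/2$ at $\xi_z$ and vanishes at the other $\xi_j$. Its absolute coefficients sum to at most $g^{Cg}$. Hence some $\alpha$, with $|\alpha|$ odd and at most $2dg+1$, satisfies

$$\Big|\sum_jh_j\xi_{j,1}\xi_j^\alpha\Big|\ge g^{-Cg}.$$

For odd $n$ we have $|\mu^{(n)}(0)|\ge2^{-n-1}$ in both models. In the logistic case this holds because the odd derivatives of $\tanh$ at zero are nonzero integers. Thus $|\partial^\alpha F(0)|\ge g^{-Cg}$.

Fix a cube centered at zero inside the ball of radius $\min\{1,R/2\}$. On this cube, the degree-$g^2$ Taylor polynomial of $F$ has error at most $C|X|2^{-g^2}$. Applying Markov's inequality $|\alpha|$ times to that polynomial gives a point $\theta^0$ in the cube with

$$|F(\theta^0)|\ge(Cg^4)^{-|\alpha|}g^{-Cg}-C|X|2^{-g^2}\ge N^{-1/8},$$

provided that $c_1$ is small enough.

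Use the first design in the proof of Lemma C.2, with $\tau=1/5$. At every site, set the response total to the integer part of its mean under $\theta^0$. Then $\|\nabla\mathcal L(\theta^0)\|=O(|X|)$. By Lemma A.1, the posterior has root mean square distance $O(N^{-1/2})$ from $\theta^0$.

Now use (11) to round $N^{3/4}(0,h)$ to a move, and add it to the totals. All $a_j,b_j$ were at least $cN^{9/10}$, so this gives a valid data set with an admissible design and the same summary. Its score at $\theta^0$ has norm at least $N^{5/8}/2$.

The score is $CN$-Lipschitz, and its norm at an interior MAP is at most $\Gamma$. The new MAP is therefore at distance at least $cN^{-3/8}$ from $\theta^0$. This also holds if it lies on the boundary of $\Theta$. By Lemma A.1, the two posteriors are at total variation distance $1-o(1)$. No single output is within $1/3$ of both. ∎

## References

[1] J. H. Huggins, R. P. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NIPS*, 2017.

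[2] D. Zoltowski and J. W. Pillow. Scaling the Poisson GLM to massive neural datasets through polynomial approximations. *NeurIPS*, 2018.

[3] B. Trippe, J. H. Huggins, R. Agrawal and T. Broderick. LR-GLM: high-dimensional Bayesian inference using low-rank data approximations. *ICML*, 2019.

[4] J. H. Huggins, T. Campbell, M. Kasprzak and T. Broderick. Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505, 2018.

[5] C. Naik, J. Rousseau and T. Campbell. Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*, 2022.

[6] T. Campbell. General bounds on the quality of Bayesian coresets. *NeurIPS*, 2024.

[7] J. Lee, J. Choi, D. Kim and M. Chae. Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

[8] L. Montagnani, A. C. C. Coolen and M. A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.

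[9] G. Dexter, P. Drineas and R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.

[10] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[11] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 2000.

[12] M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

[13] Z. Tan. On doubly robust estimation for logistic partially linear models. *Statistics & Probability Letters*, 2019.

[14] M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

[15] P. P. Ewald. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Annalen der Physik*, 1921.

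[16] K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.

[17] Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[18] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 2000.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[20] G. A. Baker and P. Graves-Morris. *Padé Approximants*, 2nd edition. Cambridge University Press, 1996.

[21] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
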